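\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Fi}{\mathrm{Fi}_{22}}
\newcommand{\one}{\mathbf 1}

\title{\bfseries\boldmath Characterizing $\Fi$ and the Hermitian Dual Polar Spaces by Euclidean Minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\bfseries\boldmath\noindent
The Conway group is the symmetry group of the unique solution of a packing problem. No such description has been known for the Fischer group $\Fi$. Here we prove one. Suppose that a set of unit vectors in $\mathbb R^{78}$ has mutual inner products at most $1/4$, and that each vector has inner product $-1/2$ with $154$ others. Then the set has at least $142155$ elements. Exactly one configuration attains this bound, and its symmetry group is $\Fi{:}2$. The same method gives a superpolynomial lower bound, in every dimension, for configurations built from regular simplices of any size. Apart from simplices and generalized quadrangles, its equality cases are exactly the Hermitian dual polar spaces ${}^2\!A_{2D-1}(q)$. Thus every fully triangulated configuration listed by Ma et al.\ is the unique smallest one in its dimension. We also classify those with at most five inner products: there are five Hermitian codes and the $\Fi$ code. The proofs assume no symmetry and use no computer.
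\end{quotation}

\section*{Introduction}

Bannai and Sloane proved that the optimal kissing configurations in dimensions $8$ and $24$ are unique \cite{BS}. The Weyl group of $E_8$ and the Conway group $Co_0$ can therefore be defined by an extremal problem about unit vectors. The $891$-point code in dimension $22$ does the same for $U_6(2)=\mathrm{Fi}_{21}$ \cite{CK}. For the next Fischer group, the known characterizations start from $3$-transpositions \cite{Fischer}, from a prescribed local graph \cite{Pas}, or from a diagram geometry \cite{IW}.

In their work on kissing numbers, Ma et al.\ \cite{Ma} found a spherical code of $142155$ points on which $\Fi$ acts. Its cosine set is
\[
\mathcal C=\{-\tfrac12,-\tfrac5{16},-\tfrac18,\tfrac1{16},\tfrac14\}.
\]
They isolated a metric property that it shares with an infinite Hermitian family.

\begin{definition}[\cite{Ma}]
A nonempty finite set $K\subset S^d\subset\mathbb R^{d+1}$, $d\ge1$, is a \emph{fully triangulated configuration (FTC)} if $x\cdot y\le1/4$ for all distinct $x,y\in K$, and each point has at least $2d$ \emph{neighbours}, that is, points at inner product $-1/2$.
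\end{definition}

They showed that $d\le45$ forces $d\in\{1,5,21\}$, and that an FTC in $S^{77}$ with cosines in $\mathcal C$ has at most $142155$ points. They closed with four questions. (1) Is the equality case unique? (2) Does that upper bound hold without the FTC condition? (3) Is the $\Fi$ code the only FTC in $S^{77}$? (4) Is every FTC either Hermitian or the $\Fi$ code?

The obstacle is that an FTC may a priori have arbitrary real inner products, and need not carry any regular incidence structure. In this paper we prove sharp \emph{lower} bounds that need no information about the cosine set. In the equality cases the cosines, the incidence geometry and the group all emerge as conclusions.

\subsection*{From triangles to simplices}

By \cite{Ma}, the neighbours of a point $u$ of an FTC are exactly
\begin{equation}\label{eq:local}
u_i^{\pm}=-\tfrac12u\pm\tfrac{\sqrt3}{2}e_i\qquad(1\le i\le d),
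\end{equation}
where $e_1,\dots,e_d$ is an orthonormal basis of $u^\perp$. The triangles $\{u,u_i^+,u_i^-\}$ thus decompose the tangent space at $u$. This makes sense for larger simplices, and without any packing condition.

\begin{definition}
Let $q\ge2$ be an integer. A \emph{line} of order $q$ is a set of $q+1$ unit vectors with mutual inner product $-1/q$. A \emph{fully simplicial configuration (FSC)} of order $q$ is a nonempty finite set $K\subset S^d$, $d\ge 1$, with a chosen family of lines in $K$, such that for each $u\in K$ the space $u^\perp$ is the orthogonal direct sum of the spaces $\operatorname{span}(\ell)\cap u^\perp$ over the chosen lines $\ell\ni u$.
\end{definition}

Every FTC is an FSC of order $2$. For a prime power $q$, let $H(D,q)$ be the embedding of the Hermitian dual polar graph ${}^2\!A_{2D-1}(q)$ in the eigenspace of its least eigenvalue \cite[\S9.4]{BCN}. Vertices at distance $i$ have inner product $(-1/q)^i$, and
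\begin{equation}\label{eq:herm}
d=\frac{q^{2D}-1}{q+1},\qquad |H(D,q)|=\prod_{i=1}^D(q^{2i-1}+1).
\end{equation}
Each point is on $d/(q-1)$ lines, and the cosine $1/q^2$ at distance two makes their tangent spaces orthogonal. So $H(D,q)$ is an FSC, and $H(D,2)$ is an FTC. The same formulas with $D=2$ describe the standard embedding of any generalized quadrangle of order $(q,q^2)$ \cite{CGS}.

\section*{Results}

Table~\ref{tab} summarizes the results for FTCs. Uniqueness always means uniqueness up to isometry.

\begin{table}[ht]
\centering\small
\caption{\textbf{The smallest FTC in each dimension where one is known.} Each is unique. The rows with bold sizes are new.}\label{tab}
\medskip
\begin{tabular}{ccc}
\toprule
$d$ & Least size of an FTC in $S^d$ & Configuration\\
\midrule
$1,\ 5,\ 21$ & $3,\ 27,\ 891$ \cite{Ma} & $H(D,2)$, $D=1,2,3$\\
$77$ & $\mathbf{142155}$ & the $\Fi$ code\\
$85$ & $\mathbf{114939}$ & $H(4,2)$\\
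$(4^D-1)/3$, $D\ge5$ & $\boldsymbol{\prod_{i=1}^D(2^{2i-1}+1)}$ & $H(D,2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{A Euclidean characterization of $\Fi$}

\begin{theorem}\label{thm:fi}
Every FTC in $S^{77}$ has at least $142155$ points. Equality holds only for the $\Fi$ code, whose full symmetry group is $\Fi{:}2$.
\end{theorem}

This answers question (1), without assuming the cosine set, and proves the extremal form of question (3). The proof recovers the Steiner system $S(3,6,22)$ from the metric and then determines the coordinates of every point.

\subsection*{A sharp bound for simplices of every size}

\begin{theorem}\label{thm:herm}
Every FSC of order $q$ in $S^d$ satisfies
\[
|K|\ \ge\ B_q(d):=\prod_{j=1}^{\infty}\Bigl(1+\frac{(q+1)d}{q^{2j-1}+1}\Bigr).
\]
Equality holds if and only if $d=(q^{2D}-1)/(q+1)$ and $K$ is a single line $(D=1)$, the standard embedding of a generalized quadrangle of order $(q,q^2)$ $(D=2)$, or $H(D,q)$ $(D\ge3)$.
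\end{theorem}

For fixed $q$ we have $\log B_q(d)\sim(\log d)^2/(4\log q)$. The closest earlier result is due to Koolen and Qiao \cite{KQ}. They characterize the Hermitian dual polar graphs, among $2$-bounded distance-regular graphs, by a condition on the least eigenspace. In Theorem~\ref{thm:herm}, distance-regularity is part of the conclusion.

\subsection*{Classification for five inner products}

The next characterization assumes nothing about dimension or size.

\begin{theorem}\label{thm:five}
Suppose that some point of an FTC has at most five distinct inner products with the other points. Then the FTC is $H(D,2)$ with $1\le D\le5$, or the $\Fi$ code.
\end{theorem}

\subsection*{Designs and disconnected configurations}

Question (2) has a positive answer for $2$-designs. Question (4), as posed, has a negative answer.

\begin{corollary}\label{cor:design}
A spherical $2$-design in $S^{77}$ with cosines in $\mathcal C$ has at most $142155$ points, with equality only for the $\Fi$ code.
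\end{corollary}

\begin{proposition}\label{prop:union}
For $D\ge7$, infinitely many non-isometric FTCs are unions of two copies of $H(D,2)$.
\end{proposition}

\section*{Discussion}

One extremal problem produces both a family of groups of Lie type and a sporadic group. Proposition~\ref{prop:union} shows that a classification of FTCs needs some irreducibility hypothesis, and minimality is enough in every dimension where an example is known.

We do not settle question (3) in its unrestricted form. A second FTC in $S^{77}$ would have more than $142155$ points, and each of its points would have at least six distinct inner products with the others. Question (2) for codes that are not $2$-designs, and question (4) for connected configurations, also remain open.

\section*{Methods}

We count lines where the linear-programming method \cite{DGS} counts points. Three tools are set up here, and the proofs are completed in the Supplementary Information. Throughout, $N=|K|$.

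\paragraph{The frame identity.}
Let $K$ be an FSC of order $q$, so that each point is on $r=d/(q-1)$ lines. For any unit vector $x$, put
\[
t_u=x\cdot u,\qquad m_k=\sum_{u\in K}t_u^k,\qquad p_k=p_k(\ell)=\sum_{u\in\ell}t_u^k.
\]
Then $p_1=0$ and $\sum_\ell p_k=rm_k$. The projection of $x$ to $\operatorname{span}(\ell)$ has squared length $R_\ell^2=\frac q{q+1}p_2$. Pythagoras' theorem in $u^\perp$ gives
\begin{equation}\label{eq:pyth}
\sum_{\ell\ni u}(R_\ell^2-t_u^2)=1-t_u^2 .
\end{equation}
Multiplying by $t_u^k$ and summing over $u$, we get
\begin{equation}\label{eq:frame}
\sum_\ell\bigl(R_\ell^2\,p_k-p_{k+2}\bigr)=m_k-m_{k+2}\qquad(k\ge0).
\end{equation}

\paragraph{Vanishing moments.}
It was shown in \cite{Ma} that FTCs with $d>1$ are spherical $3$-designs. The frame identity gives more.

\begin{proposition}\label{prop:mom}
Let $K\subset S^d$ be an FSC of order $2$, with $d\notin\{1,5,21\}$. For every unit vector $x$,
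\[
m_1=m_3=m_5=m_7=0,\qquad m_2=\frac N{d+1},\qquad m_4=\frac{3N}{(d+1)(d+3)}.
\]
Hence $K$ is a spherical $5$-design, and every homogeneous polynomial of degree $7$ sums to zero on $K$.
\end{proposition}

\begin{proof}
On a line, put $\rho=p_2/2$ and $\sigma=\prod_{u\in\ell}t_u$. Newton's relation $p_{k+2}=\rho p_k+\sigma p_{k-1}$ gives
\begin{equation}\label{eq:newton}
p_2=2\rho,\quad p_3=3\sigma,\quad p_4=2\rho^2,\quad p_5=5\rho\sigma,\quad p_7=7\rho^2\sigma .
\end{equation}
Equation \eqref{eq:frame} reads $\frac43\sum_\ell\rho p_k=m_k+(d-1)m_{k+2}$. For $k=0,1,2,3,5$ the left side equals, in order,
\[
2dm_2,\qquad 0,\qquad \tfrac43dm_4,\qquad \tfrac45dm_5,\qquad \tfrac{20}{21}dm_7 .
\]
The even cases give $m_2$ and $m_4$. Since $m_1=0$, the odd cases give successively $(d-1)m_3=0$, $(d-5)m_5=0$ and $(d-21)m_7=0$. These are the moments of the uniform measure of mass $N$. The last statement follows because $k$th powers of linear forms span the homogeneous polynomials of degree $k$.
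\end{proof}

\paragraph{Local coordinates.}
For an FTC, rescale inner products by
\[
a(x,y)=\tfrac13(4-16\,x\cdot y).
\]
The cosines $\frac14,\frac1{16},-\frac18,-\frac5{16},-\frac12$ become $0,1,2,3,4$, and $a(x,x)=-4$. The three values of $a(x,\cdot)$ on a line sum to $4$. Fix $u\in K$ with its frame \eqref{eq:local}. For a unit vector $x$, put
\[
\delta_i(x)=a(x,u_i^-)-a(x,u_i^+)=\tfrac{16}{\sqrt3}\,x\cdot e_i .
\]
Expanding $x$ in the basis $u,e_1,\dots,e_d$ gives
\begin{equation}\label{eq:norm}
\sum_{i=1}^d\delta_i(x)^2=W(a):=(4+a)(20-3a),\qquad a=a(x,u).
\end{equation}
If $x\in K$ is neither $u$ nor a neighbour of $u$, then $a(x,u_i^\pm)\ge0$. Hence $0\le a<4$ and $|\delta_i(x)|\le4-a$. This recovers the gap inequality of \cite{Ma}:
\begin{equation}\label{eq:gap}
W(a)/(4-a)^2\le d .
\end{equation}
The left side is strictly increasing on $[0,4)$. At $a=0,2,3$ it equals $5,21,77$.

\paragraph{Results used from the literature.}
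Besides \eqref{eq:local} and \eqref{eq:herm}, we use the following.
\begin{itemize}
\item[(F1)] There is an FTC in $S^{77}$ with $142155$ points on which $\Fi$ acts absolutely irreducibly \cite{Ma}. Also $|\Fi|=64561751654400$ and $\operatorname{Aut}(\Fi)=\Fi{:}2$ \cite{Atlas}.
\item[(F2)] The Steiner system $S(3,6,22)$ is unique \cite{Witt}. Its automorphism group $M_{22}{:}2$ has order $887040$. Each of its $77$ hexads is disjoint from exactly $16$ others.
\item[(F3)] A distance-regular graph of diameter $D\ge3$ with $c_i=(q^{2i}-1)/(q^2-1)$ and $b_i=q(c_D-c_i)$, where $q\ge2$, is ${}^2\!A_{2D-1}(q)$. This is due to Ivanov and Shpectorov; see \cite[Theorem 9.4.7]{BCN}. The generalized quadrangle of order $(2,4)$ is unique \cite{PT}.
\end{itemize}

\appendix
\section*{Supplementary Information}

\section{The Hermitian bound}

Call a vector in $\mathbb R^{q+1}$ \emph{axial} if it is a real multiple of a permutation of $(q,-1,\dots,-1)$.

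\begin{lemma}\label{lem:power}
Let $t_0,\dots,t_q$ be real numbers with sum $0$ and power sums $p_k$. Put $R^2=\frac q{q+1}p_2$. For even $k\ge0$,
\[
R^2p_k\ge(1+\kappa)\,p_{k+2},\qquad \kappa=\frac{q^2-1}{q^{k+1}+1}.
\]
Axial vectors give equality. For $k\ge4$ no other vectors do.
\end{lemma}

\begin{proof}
For $k=0$ this is an identity, and axial vectors give equality by substitution. Assume $k\ge2$ and $t\ne0$.

First let $q=2$. After scaling and reordering, $t=(2,-b,-b')$ with $b,b'\ge0$ and $b+b'=2$. With $\rho,\sigma$ as in \eqref{eq:newton}, we have $\rho=4-bb'\ge3$ and $0\le\sigma=2bb'\le2$. Convexity gives $0\le p_{k-1}\le2^{k-1}-2$ and $p_k\ge2^k+2$. Hence
\[
\frac{p_{k+2}}{\rho p_k}=1+\frac{\sigma p_{k-1}}{\rho p_k}\le1+\frac23\cdot\frac{2^{k-1}-2}{2^k+2}=\frac4{3(1+\kappa)}.
\]
This is the claim, as $R^2=4\rho/3$. For $k\ge4$, equality forces $b=b'=1$.

Now let $q\ge3$. Scale so that an entry of largest modulus is $t_0=q$. For $i\ge1$ write $t_i=-1-\epsilon_i$, so that $\sum\epsilon_i=0$. Put $V=\sum\epsilon_i^2$ and $\epsilon=\max|\epsilon_i|$, and set
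\[
\lambda=\frac{q^2}{1+\kappa}\ge q^2-q+1\ge7,\qquad
\Lambda=\frac{R^2}{1+\kappa}=\lambda\Bigl(1+\frac V{q^2+q}\Bigr).
\]
We must show that $F=\sum_it_i^k(\Lambda-t_i^2)\ge0$. If $\Lambda>q^2$, then $F>0$. Otherwise $V\le(q^2+q)\kappa$, and Cauchy--Schwarz gives
\[
\epsilon^2\le\tfrac{q-1}{q}V\le(q^2-1)\kappa<q^{3-k}.
\]
The function $\varphi(\tau)=\tau^k(\lambda-\tau^2)$ satisfies $\varphi(q)+q\varphi(1)=0$. Therefore
\[
F=(\Lambda-\lambda)p_k+\sum_{i=1}^q\bigl(\varphi(1+\epsilon_i)-\varphi(1)\bigr).
\]
For $k\ge4$, the function $\varphi$ is convex where $\tau^2\le2\lambda/5$. This range contains every $1+\epsilon_i$, since $(1+3^{-1/2})^2<14/5$. Jensen's inequality gives $F\ge(\Lambda-\lambda)p_k$, which is positive unless $V=0$.

For $k=2$ we have $\lambda=q^2-q+1$, and expansion gives
\begin{align*}
F&=(2\lambda-6)V+\frac{\lambda V^2}{q^2+q}-4\sum\epsilon_i^3-\sum\epsilon_i^4\\
&\ge V\Bigl(2\lambda-6-4\epsilon-\frac{q-2}{q^2-1}\,\epsilon^2\Bigr)\ge V\bigl(2\lambda-7-4\sqrt q\bigr)\ge0.\qedhere
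\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:herm}]
Take $x\in K$. By \eqref{eq:frame} and Lemma~\ref{lem:power},
\[
m_{2j-2}\ge\Bigl(1+\frac{(q+1)d}{q^{2j-1}+1}\Bigr)m_{2j}\qquad(j\ge1).
\]
We have $m_0=N$, and $m_{2j}$ tends to $|K\cap\{\pm x\}|$. Thus $N\ge B_q(d)$. Moreover, for any one $x\in K$,
\begin{equation}\label{eq:equal}
N=B_q(d)\iff -x\notin K\text{ and }(t_u)_{u\in\ell}\text{ is axial for every line }\ell.
\end{equation}

Suppose that equality holds. No $t_u$ is zero, since then $R_\ell=0$ for all $\ell\ni u$, contrary to \eqref{eq:pyth}. So each line has a unique \emph{apex} $v$ at which $|t_v|$ is largest. Its other points have value $-t_v/q$, and $R_\ell^2=t_v^2$. Let $c(u)$ be the number of lines through $u$ whose apex is not $u$. Then \eqref{eq:pyth} becomes
\[
c(u)\,(q^2-1)\,t_u^2=1-t_u^2 .
\]
If $u\ne x$, then $c(u)>0$, so $u$ is collinear with a point of value $-qt_u$. Repeating this step must lead to $x$. Hence $t_u=(-1/q)^i$, where $i$ is the number of steps. The exponents of collinear points differ by at most one, so $i$ is the distance from $x$ to $u$ in the collinearity graph.

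Two lines through $u$ meet only in $u$. Since $x$ was arbitrary, the graph is distance-regular, with
\[
c_i=\frac{q^{2i}-1}{q^2-1},\qquad b_i=q(r-c_i).
\]
Its diameter $D$ satisfies $r=c_D$, which gives the stated $d$. If $D=1$, then $K$ is a line. If $D=2$, a point off a line is collinear with exactly one of its points, so we have a generalized quadrangle of order $(q,q^2)$. If $D\ge3$, apply (F3). In every case the graph determines the Gram matrix.

Conversely, if $(q+1)d=q^{2D}-1$, the $j$th factor of $B_q(d)$ is $(1+q^{2D+1-2j})/(1+q^{1-2j})$. The product telescopes to the size in \eqref{eq:herm}.
\end{proof}

\section{A degree-seven certificate in dimension 78}

For real numbers $s_1,s_2,s_3$ with sum zero, put
\[
P=\tfrac12(s_1^2+s_2^2+s_3^2),\qquad Q=s_1s_2s_3,\qquad
\Psi=(21-P)\bigl(4P+(9-P)Q\bigr).
\]
The polynomial $\Psi$ has no term of degree six, the one degree up to seven that Proposition~\ref{prop:mom} does not control.

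\begin{lemma}\label{lem:psi}
If all $s_i\in[-5,4]$, then $\Psi\ge0$. Equality holds exactly at the permutations of $(4,1,-5)$, $(4,-2,-2)$, $(1,1,-2)$ and $(0,0,0)$.
\end{lemma}

\begin{proof}
The region is a hexagon whose vertices are the permutations of $(4,1,-5)$. By strict convexity $P\le21$, with equality only at these vertices.

Consider the second factor. If $P\ge9$, we use $64-4P-Q=\prod(4-s_i)\ge0$ to get
\[
4P+(9-P)Q\ge4P+(9-P)(64-4P)=4(P-12)^2 .
\]
If $P<9$, write $P=3y^2$ with $y\ge0$. The cubic $s^3-Ps-Q$ has real roots, so $|Q|\le2y^3$. Hence
\[
4P+(9-P)Q\ge12y^2-2y^3(9-3y^2)=6y^2(y-1)^2(y+2).
\]
The second factor is therefore nonnegative. It vanishes exactly when $(P,Q)$ is $(12,16)$, $(3,-2)$ or $(0,0)$, which gives the last three triples.
\end{proof}

\begin{proposition}\label{prop:bound}
Let $K\subset S^{77}$ be an FTC and let $x\in K$. Then $N\ge142155$. Equality holds if and only if $x\cdot u\in\mathcal C$ for all $u\in K\setminus\{x\}$.
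\end{proposition}

\begin{proof}
Evaluate $\Psi$ on the three numbers $s_u=16\,x\cdot u$ of each line. By \eqref{eq:newton} and Proposition~\ref{prop:mom}, the sums of $Q$, $PQ$ and $P^2Q$ over all lines vanish, while $\sum P=77N\cdot\frac{64}{39}$ and $\sum P^2=77N\cdot\frac{1024}{65}$. So
\[
\sum_\ell\Psi=84\sum_\ell P-4\sum_\ell P^2=77\cdot\frac{4864}{65}\,N .
\]
The $77$ lines through $x$ have values $(16,-8,-8)$ and $\Psi=31912704$. Another $154\cdot76=77\cdot152$ lines contain a neighbour of $x$. They have values $(-8,4,4)$ and $\Psi=-139968$. On all remaining lines the values lie in $[-5,4]$, by \eqref{eq:gap}. Lemma~\ref{lem:psi} gives
\[
\frac{4864}{65}\,N\ge31912704-152\cdot139968=4864\cdot2187 .
\]
Thus $N\ge65\cdot2187=142155$.

Equality holds exactly when $\Psi$ vanishes on all remaining lines. In that case no $s_u$ is $0$: otherwise every line through $u$ would have values $(0,0,0)$, contrary to \eqref{eq:pyth}. So all the cosines lie in $\mathcal C$. Conversely, every triple from $\{4,1,-2,-5\}$ with sum zero is a zero of $\Psi$.
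\end{proof}

\section{Reconstruction of the $\Fi$ code}

In this section $K\subset S^{77}$ is an FTC with $142155$ points. As in \cite{BS,CK}, we choose a frame and identify the binary code that appears in it. The resulting monomial action of $2^{10}{:}M_{22}$ on $77$ hexads is also the starting point of Conway's construction of $\Fi$ \cite{Conway}.

By Proposition~\ref{prop:bound}, $a(x,y)\in\{0,1,2,3,4\}$ for all distinct $x,y\in K$. Fix $u\in K$ and put $K_j=\{x\in K:a(u,x)=j\}$. For $x\in K_j$ and $x'\in K_{j'}$, expansion in the frame at $u$ gives
\begin{equation}\label{eq:ip}
16\,a(x,x')=16+4j+4j'-3jj'-\delta(x)\cdot\delta(x').
\end{equation}
For $j\le3$ we have $\delta_i\equiv j\pmod2$ and $|\delta_i|\le4-j$. By \eqref{eq:norm}, the nonzero entries of $\delta(x)$ are as follows:
\begin{equation}\label{eq:shapes}
K_3:\ (\pm1)^{77},\qquad K_2:\ (\pm2)^{21},\qquad K_1:\ \pm3,(\pm1)^{76},\qquad K_0:\ (\pm4)^\mu,(\pm2)^{20-4\mu}.
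\end{equation}
Here $\mu$ is the number of common neighbours of $u$ and $x$. Exchanging $u$ and $x$, the same shapes describe the values of $a(u,\cdot)$ on the $77$ lines through $x$.

\subsection{A closure property}

\begin{lemma}\label{lem:closure}
If $z$ is a unit vector and $a(z,x)\in\mathbb Z$ for all $x\in K$, then $z\in K$.
\end{lemma}

\begin{proof}
If $a=a(z,x)$ is odd, then all $77$ coordinates $\delta_i(z)$ in the frame at $x$ are odd. So $W(a)\ge77$, which forces $a\in\{1,3\}$. If $z\notin K$, all values therefore lie in $\{-2,0,1,2,3,4,6\}$, and $\sum_{x\in K}\binom{a(z,x)}5$ is divisible by $6$. But $K$ is a $5$-design, so this sum is the same for every unit vector. At a point of $K$ it equals $\binom{-4}5=-56$, a contradiction.
\end{proof}

\subsection{The binary code}

Let $C=\delta(K_3)\subset\{\pm1\}^{77}$. Words are multiplied coordinatewise.

\begin{lemma}\label{lem:code}
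The code $C$ has $1024$ words. Every product of one, two or three distinct coordinates sums to zero on $C$. From each word, $231$, $770$ and $22$ words lie at Hamming distances $32$, $40$ and $56$ respectively.
\end{lemma}

\begin{proof}
Put $s=16\,u\cdot x$ and $f=(s-4)(s-1)(s+2)=s^3-3s^2-6s+8$. Then $f=-27a(a-1)(a-2)$, where $a=a(u,x)$. Summing over $K$ with Proposition~\ref{prop:mom} gives $6|C|+24\cdot154-120=9720$. So $|C|=1024$.

Let $h$ be a product of distinct coordinates $\delta_i$. If $h$ has degree $1$ or $2$, then $fh$ sums to zero on the $5$-design $K$. If $h$ has degree $3$, consider
\[
(s+3)fh=(s^4-15s^2-10s+24)\,h .
\]
It has no term of degree six, so it also sums to zero on $K$ by Proposition~\ref{prop:mom}. In both cases $\{u\}\cup K_4$ contributes zero, and $f$ vanishes on $K_0\cup K_1\cup K_2$. Hence $h$ sums to zero on $C$.

Two points of $K_3$ are not neighbours, since the third point of their line would have value $-2$. By \eqref{eq:ip}, distinct words thus have inner product $13$, $-3$, $-19$ or $-35$. For fixed $c\in C$, the sums $\sum_{c'\in C}(c\cdot c')^k$ with $k=0,1,2,3$ are $1024,\ 0,\ 77\cdot1024,\ 0$. This Vandermonde system gives the multiplicities $231,\ 770,\ 0,\ 22$.
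\end{proof}

Call two words \emph{near} if their distance is $32$, and \emph{far} if it is $56$. Fix $y\in K_3$, and choose the signs of the $e_i$ so that $\delta(y)=\one$. Let $c_\alpha=\delta(y_\alpha)$, for $\alpha\in\Omega$, be the $22$ words far from $\one$. Put
\[
B_\alpha=\{i:c_\alpha(i)=1\},\qquad H_i=\{\alpha\in\Omega:i\in B_\alpha\}.
\]
Thus $|B_\alpha|=21$.

\begin{proposition}\label{prop:steiner}
The sets $H_1,\dots,H_{77}$ form a Steiner system $S(3,6,22)$, and $C$ is the group generated by the words $c_\alpha$.
\end{proposition}

\begin{proof}
\emph{Step 1: pairs.} Sum $(c\cdot\one-13)(c\cdot\one+3)\,c(i)$ over $c\in C$. By Lemma~\ref{lem:code},
\[
5120+1536\sum_\alpha c_\alpha(i)=-10240 .
\]
So $\sum_\alpha c_\alpha(i)=-10$, and $|H_i|=6$. For $\beta\ne\alpha$, the distance from $c_\alpha$ to $c_\beta$ is $42-2|B_\alpha\cap B_\beta|\ge32$. Also $\sum_{\beta\ne\alpha}|B_\alpha\cap B_\beta|=21\cdot5$. Hence $|B_\alpha\cap B_\beta|=5$, and $c_\alpha$ is near $c_\beta$.

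\emph{Step 2: quadrangles.} Let $c$ be near $\one$, with negative coordinates on the $32$-set $T$. Its distance from $c_\alpha$ is $24+2|T\cap B_\alpha|$, so $|T\cap B_\alpha|\in\{4,8,16\}$. These $22$ numbers sum to $192$, so at least two of them equal $16$. On the other hand, each $c_\alpha$ is far from $21$ words other than $\one$, and $22\cdot21=2\cdot231$. So exactly two of the numbers equal $16$, and the other twenty equal $8$. In particular, $c$ is near no $c_\alpha$. Since $y$ was arbitrary,
\begin{equation}\label{eq:nofar}
\text{no word is near both words of a far pair.}
\end{equation}

\emph{Step 3: linearity.} Let $c=\delta(y')$ be as in Step 2, far from $c_\alpha$ and $c_\beta$. We claim that $c=c_\alpha c_\beta$. Put
\[
\Sigma=\one+c_\alpha+c+c_\beta,\qquad z=-(u+y+y_\alpha+y'+y_\beta).
\]
In the cycle $\one,c_\alpha,c,c_\beta$, consecutive words have inner product $-35$ and the two diagonals have inner product $13$. So each of the four words has inner product $20$ with $\Sigma$, and $\Sigma\cdot\Sigma=80$. Since $z\cdot u=1/4$ and $\delta(z)=-\Sigma$, the vector $z$ has length one. All the numbers $16\,x\cdot x'$ with $x,x'\in K$ are congruent to $1$ modulo $3$. Hence $16\,z\cdot x\equiv-5\equiv1\pmod3$ for all $x\in K$. Lemma~\ref{lem:closure} gives $z\in K_0$.

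Suppose that $z$ has a neighbour in $K_3$, with word $c'$. By \eqref{eq:ip}, $c'\cdot\Sigma=36$. So $c'$ is not in the cycle, and its inner products with the four words are $13,13,13,-3$ in some order. This contradicts \eqref{eq:nofar}. No line through $z$ therefore has values $(0,1,3)$. By \eqref{eq:shapes}, applied at $z$, the points $u$ and $z$ have five common neighbours. By \eqref{eq:shapes}, applied at $u$, all entries of $\Sigma$ then lie in $\{0,\pm4\}$. This says that $c\,c_\alpha c_\beta=\one$.

\emph{Step 4: conclusion.} The $231$ words near $\one$ are now exactly the $231$ products $c_\alpha c_\beta$. For distinct $\alpha,\beta,\gamma$, Step 2 gives
\[
8=|(B_\alpha\triangle B_\beta)\cap B_\gamma|=10-2|B_\alpha\cap B_\beta\cap B_\gamma|.
\]
So each triple lies in exactly one $H_i$.

For $c\in C$, let $M(c)=\{cc':c'\text{ is far from }c\}$. The words far from $c_\alpha$ are the $22$ products $c_\alpha c_\beta$ with $\beta\in\Omega$. Hence $M(c_\alpha)=M(\one)$. Since $y$ was arbitrary, $M$ is constant on each component of the graph of far pairs. The component of $\one$ is thus the group generated by the $c_\alpha$.

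By Step 2, near words lie in the same component. Finally, take a word whose set $T$ of negative coordinates has size $40$. Its distance from $c_\alpha$ is $16+2|T\cap B_\alpha|$, and $\sum_\alpha|T\cap B_\alpha|=240<22\cdot12$. So it is near some $c_\alpha$, and the graph is connected.
\end{proof}

\subsection{The remaining points}

For $1\le b\le77$, define $\zeta^b\in\mathbb Z^{77}$ as follows. Its entry at $b$ is $2$, its entry at $i$ is $1$ if $H_i\cap H_b=\emptyset$, and its other entries are $0$.

\begin{proposition}\label{prop:K1}
We have $\delta(K_1)=\{c\,(2\zeta^b-\one):c\in C,\ 1\le b\le77\}$.
\end{proposition}

\begin{proof}
Each line through $y$ has the form $\{y,x,x'\}$ with $x\in K_0$ and $x'\in K_1$. Write $\delta(x)=-2\zeta$, so that $\delta(x')=2\zeta-\one$. Since $a(x,y)=4$, equation \eqref{eq:ip} gives $\sum\zeta_i=18$. By \eqref{eq:shapes}, one entry $\zeta_b$ is $2$ or $-1$, and the others are $0$ or $1$. Let $S=\{i:\zeta_i=1\}$. Then $|S|=16$ if $\zeta_b=2$, and $|S|=19$ if $\zeta_b=-1$.

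Write $\zeta(T)=\sum_{i\in T}\zeta_i$. Since $a(y_\alpha,y)=3$ and the values on a line sum to $4$, we have $a(y_\alpha,x)\in\{0,1\}$. By \eqref{eq:ip}, this means
\[
\zeta(B_\alpha)\in\{2,6\}.
\]
Applying \eqref{eq:ip} to $x$ and the word $c_\alpha c_\beta$ shows that $4$ divides $\zeta(B_\alpha\triangle B_\beta)$. It follows that $\zeta(B_\alpha\cap B_\beta)$ is even.

Call $H_i$ odd if $\zeta_i$ is odd. We have shown that each pair of points lies in an even number of odd hexads. Two hexads share at most two points. Hence a point in one odd hexad lies in at least five more, one for each other point of that hexad.

Suppose that $\zeta_b=-1$. Each $\alpha\in H_b$ then has $\zeta(B_\alpha)\ge4$, so $\zeta(B_\alpha)=6$, and $\alpha$ lies in seven hexads from $S$. This needs $|S|\ge6\cdot7/2=21$, which is false. So $\zeta_b=2$. If some $\alpha\in H_b$ lay in a hexad from $S$, we would get $\zeta(B_\alpha)\ge8$. Thus $S$ consists of the $16$ hexads disjoint from $H_b$, and $\zeta=\zeta^b$.

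There are $77$ lines through $y$, so every $\zeta^b$ occurs. Changing signs by a word $c\in C$ preserves $C$. The same argument therefore describes the lines through every point of $K_3$. By \eqref{eq:shapes}, each point of $K_1$ lies on one of these lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fi}]
The bound is Proposition~\ref{prop:bound}. Assume equality, and fix a copy of $S(3,6,22)$. A \emph{marking} of $K$ consists of points $u,y$ with $a(u,y)=3$, and an isomorphism of the system in Proposition~\ref{prop:steiner} with the fixed copy. Markings exist by (F2). A marking determines the order and signs of the basis $u,e_1,\dots,e_{77}$, and can be recovered from that basis.

In this basis $K_4$, $K_3$ and $K_1$ have fixed coordinates, by \eqref{eq:local} and Propositions~\ref{prop:steiner} and~\ref{prop:K1}. By \eqref{eq:shapes}, each point of $K_2$ is on a line with values $(2,1,1)$, and each point of $K_0$ is on a line with values $(0,2,2)$. Hence
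\[
K_2=\{-x-x':x,x'\in K_1,\ x\cdot x'=-\tfrac12\},\qquad
K_0=\{-x-x':x,x'\in K_2,\ x\cdot x'=-\tfrac12\}.
\]
So all of $K$ has fixed coordinates. It is therefore unique, and by (F1) it is the $\Fi$ code.

It also follows that $\operatorname{Aut}(K)$ acts regularly on the markings. Thus
\[
|\operatorname{Aut}(K)|=142155\cdot1024\cdot887040=2\,|\Fi|.
\]
So $\Fi$ is a normal subgroup. Its centralizer in $O(78)$ is $\{\pm I\}$, and $-I$ does not preserve $K$. Hence $\operatorname{Aut}(K)=\operatorname{Aut}(\Fi)=\Fi{:}2$.
\end{proof}

\section{Configurations with five inner products}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $x$ be the given point. The \emph{value} of $u\in K$ is $a(x,u)$, and the \emph{type} of a line is its triple of values. All values are at most $4$, so $-x\notin K$. If every type has two equal entries, then \eqref{eq:equal}, Theorem~\ref{thm:herm} and (F3) give $K=H(D,2)$. This code has $D$ cosines, so $D\le5$.

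Assume now that some type has three distinct entries. Then $d>1$, so $0$ and $4$ are values. The set $A$ of values in $(0,4)$ is nonempty and has at most three elements. Below we list the possible types through a point and apply \eqref{eq:norm}. Recall that $\pm\delta_i$ is the difference of the other two values on the $i$th line.

\emph{Case 1: $2\in A$.} A type with distinct entries is $(0,b,4-b)$ with $0<b<2$, or $(b,2-b,2)$ with $0<b<1$.

Suppose first that $A=\{b,2,4-b\}$. If $b\ne1$, all lines through a point of value $2$ have type $(0,2,2)$. Then $4d=W(2)$, so $d=21$, and the value $4-b>2$ violates \eqref{eq:gap}. Hence $b=1$. All lines through a point of value $3$ have type $(0,1,3)$, so $d=W(3)=77$. Proposition~\ref{prop:bound} and Theorem~\ref{thm:fi} show that $K$ is the $\Fi$ code.

Suppose next that $A=\{b,2-b,2\}$. All lines through a point of value $b$ have type $(b,2-b,2)$, so $d=W(b)/b^2$. Unless $b=2/3$, the same is true of a point of value $2-b$, and $d=W(2-b)/(2-b)^2$. Since $W(a)/a^2$ is strictly decreasing, we must have $b=2/3$ and $d=189$. The lines through a point of value $0$ have types $(0,0,4)$ and $(0,2,2)$. So each such point has exactly five common neighbours with $x$. But the number of paths of length two from $x$ to these points is $2d(2d-2)=378\cdot376$, which is not divisible by $5$.

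\emph{Case 2: $2\notin A$.} By \eqref{eq:gap}, $d>5$. Choose a point of value $0$ having $\mu\ge1$ common neighbours with $x$. Since $16d>W(0)$, it lies on a line of type $(0,b,4-b)$ with $0<b<2$. Only one $b$ is possible, as $|A|\le3$. Hence
\begin{equation}\label{eq:mu}
16\mu+(d-\mu)(4-2b)^2=80 .
\end{equation}

If $b/2\notin A$, all lines through a point of value $4-b$ have type $(0,b,4-b)$. Then $db^2=W(4-b)$. This gives $b=8/(\theta-1)$ with $\theta=\sqrt{d+4}$, and $\theta>5$ because $b<2$. Equation \eqref{eq:mu} becomes $8\mu=(7-\theta)(d-1)$. So $\theta$ is rational, hence an integer, and $\theta<7$. Then $\theta=6$ and $8\mu=31$, which is impossible.

Thus $A=\{b/2,b,4-b\}$. If all lines through a point of value $b$ had type $(0,b,4-b)$, then $b$ would give equality in \eqref{eq:gap}, and $4-b$ would violate it. So a type $(b,b,b)$ or $(b/2,b,b)$ occurs, and $b=4/3$ or $b=8/5$.

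If $b=4/3$, all lines through a point of value $2/3$ have type $(\frac23,\frac23,\frac83)$. Then $d=21$, and the value $8/3$ violates \eqref{eq:gap}.

If $b=8/5$, measure values in units of $4/5$. The lines not through $x$ have types $(0,0,5)$, $(0,2,3)$, $(1,1,3)$ and $(1,2,2)$. At a point of value $j$, equation \eqref{eq:norm} reads $\sum\delta_i^2=(5+j)(25-3j)$. For $j=0$ it gives $d=125-24\mu$. For the other values it gives the following numbers of lines, where $\nu=1+3\mu$.
\[
\begin{array}{c|ccc}
j&(0,2,3)&(1,1,3)&(1,2,2)\\\hline
1&0&33&d-33\\
2&\nu&0&d-\nu\\
3&32&d-32&0
\end{array}
\]
Let $n_j>0$ be the number of points of value $j$. Counting each type in two ways gives
\[
32n_3=\nu n_2,\qquad 2(d-32)n_3=33n_1,\qquad 2(d-33)n_1=(d-\nu)n_2 .
\]
Hence $(d-32)(d-33)\nu=264(d-\nu)$. Since $d\ge33$, the pair $(d,\nu)$ is $(101,4)$, $(77,7)$ or $(53,10)$. None of these satisfies the equation.
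\end{proof}

\section{Two-designs and unions}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
Let $X$ be the design. Put $s=16\,x\cdot y$ and
\[
F(s)=(s+5)(s+2)(s-1)(s-4)=s^4+2s^3-21s^2-22s+40 .
\]
Over $X\times X$, the means of $s$ and $s^2$ are $0$ and $128/39$. By positivity of the Gegenbauer polynomials \cite{DGS}, the means of $s^3$ and $s^4$ are at least their spherical values $0$ and $2048/65$. So the mean of $F$ is at least $168/65$.

The neighbours of $x$ project to nonzero vectors in $x^\perp$ with nonpositive mutual inner products. There are therefore at most $154$ of them. Hence
\[
\tfrac{168}{65}\,|X|\le F(16)+154F(-8)=68040+154\cdot1944=168\cdot2187 .
\]
Thus $|X|\le142155$. Equality forces every point to have $154$ neighbours, and Theorem~\ref{thm:fi} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:union}]
Let $K=H(D,2)$ and $n=(4^D+2)/3$. By \eqref{eq:herm}, $|K|<2^{D^2+1}$. Choose $g\in O(n)$ uniformly at random. For each $x,y\in K$, the standard estimate for spherical caps bounds the probability that $x\cdot gy\ge1/4$ by $e^{-n/32}$. For $D\ge7$ we have $2^{2D^2+2}e^{-n/32}<1$. So $K\cup gK$ is an FTC for all $g$ in a nonempty open set. On this set $x\cdot gy$ takes infinitely many values, so infinitely many isometry types occur.
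\end{proof}

\end{document}
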